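# Generic Levitin-Polyak Well-posedness for Split Equilibrium Problems at the Boundary of Solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A split equilibrium problem joins two equilibrium problems by a bounded linear operator. We fix the two problems and ask which operators make the split problem Levitin-Polyak well-posed by perturbations. Under natural assumptions on the two components, such an operator must lie on the boundary between solvable and unsolvable problems, unless the problem is locally a nonsingular linear equation. Conversely, a generic operator on this boundary yields a problem which is well-posed in the generalized sense, with a solution that is unique up to a positive factor. This statement characterizes the Radon-Nikodým property of the first space. The exceptional set is σ-porous under weak compactness, and in finite dimensions we find sharp bounds for the dimensions of its strata.

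## 1 Introduction

Well-posedness expresses the requirement that a point which nearly solves a problem should be near a solution. For minimization problems this was made precise by Tykhonov [23], who asked that there be exactly one minimizer and that it attract all minimizing sequences. Levitin and Polyak [15] also admitted sequences which satisfy the constraints only in the limit. The resulting notion of Levitin-Polyak (LP) well-posedness has since been carried over to variational inequalities and equilibrium problems.

Let $C$ be a nonempty, closed and convex subset of a real Banach space $E_1$, and let $f:E_1\times E_1\to\mathbb R$. The equilibrium problem EP$(f,C)$ of Blum and Oettli [2] asks for a point $\bar x\in C$ with $f(\bar x,x)\ge0$ for all $x\in C$. In the split inverse problems of Censor, Gibali and Reich [6], two problems posed in different spaces are linked by a bounded linear operator. Given a second problem EP$(g,Q)$ in a Banach space $E_2$ and an operator $A:E_1\to E_2$, this leads to the split equilibrium problem (see He [11])

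$$
\mathrm{SEP}(A):\quad\text{find }(\bar x,\bar y)\text{ such that }
\begin{cases}
\bar x\in C,\quad \bar y\in Q,\quad \bar y=A\bar x,\\
f(\bar x,x)\ge0\quad\forall x\in C,\\
g(\bar y,y)\ge0\quad\forall y\in Q.
\end{cases}
$$

The case $f=g=0$ is the split feasibility problem of Censor and Elfving [5].

Dey, Gibali and Reich [8] defined LP well-posedness by perturbations for SEP$(A)$ and characterized it through approximate solution sets. They also proved that for monotone problems in finite dimensions it amounts to unique solvability. Related criteria are given in [9]. In these results the operator is fixed. However, when the two components have many solutions, well-posedness can only come from the way in which they are linked. This suggests the following question.

*Given the two equilibrium problems, for which operators $A$ is SEP$(A)$ LP well-posed by perturbations?*

The answer involves the boundary $\Sigma$ of the set of operators for which SEP$(A)$ is solvable. In the terminology of Renegar [20] for conic linear systems, $\Sigma$ is the set of *ill-posed* instances. We show that for a large class of problems $\Sigma$ is exactly the closure of the set of LP *well-posed* instances. The validity of this identity characterizes the Radon-Nikodým property of $E_1$. No condition on $E_2$ is needed.

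The dependence of split feasibility problems on their data has recently been studied by Huong, Xu and Yen [12] and by Uderzo [24]. Their regularity conditions keep the perturbed problems solvable, which is what fails on $\Sigma$. Known generic results vary an objective function, a right-hand side or the constraint sets; see, for example, [7, 13, 16, 19]. Here all of these are fixed, and the operator has to remain in $\Sigma$, a nowhere dense set which is in general not convex.

The closest earlier results correspond to the case where $E_2=\mathbb R$ and $Q$ is a half-line. In that case our generic theorem is essentially the theorem of Phelps [17] and Bourgain [3] on strongly exposing functionals, and porosity goes back to Preiss and Zajíček [18]. Our finite-dimensional estimate is related to those of Anderson and Klee [1], Ewald, Larman and Rogers [10] and Zalgaller [26] on the boundary of a single convex body.

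Section 2 contains the tools we need. In Section 3 we describe $\Sigma$ and determine the well-posed problems outside it. In Section 4 we prove the category and porosity theorems and give examples. Section 5 treats finite-dimensional spaces, and Section 6 contains concluding remarks.

## 2 Preliminaries

All Banach spaces are real and nonzero. We write $\mathbb B(x,r)$ for a closed ball, $d(x,D)$ for the distance from $x$ to a set $D$, and $\mathcal A$ for the space of bounded linear operators from $E_1$ to $E_2$. For $\lambda\in E_1^*$ and $u\in E_2$, the operator $x\mapsto\lambda(x)u$ is denoted by $\lambda\otimes u$. For $x\neq0$ put $\hat x=x/\|x\|$. The triangle inequality gives

$$
\|\hat x-\hat z\|\le 2\|x-z\|/\|x\|\qquad(x,z\ne0).\tag{2.1}
$$

**Definition 1.** A *slice* of a nonempty bounded set $D\subset E$ is a set $\{x\in D:x^*(x)<\inf_Dx^*+\alpha\}$, where $x^*\in E^*$ and $\alpha>0$. The set $D$ is *dentable* if it has slices of arbitrarily small diameter. The space $E$ has the *Radon-Nikodým property* (RNP) if all its nonempty, bounded, closed and convex subsets are dentable.

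Reflexive spaces and separable dual spaces have the RNP. For this and for the next lemma, see [4].

**Lemma 1.** *Every nonempty, weakly compact and convex subset of a Banach space is dentable.*

**Lemma 2** (Stegall [22]). *Let $Z$ be a nonempty, bounded, closed and convex subset of a space $E$ with the RNP. Let $\psi:Z\to\mathbb R$ be lower semicontinuous and bounded below. Then there are $x^*\in E^*$ of arbitrarily small norm such that $\psi-x^*$ has a strong minimum on $Z$, that is, a minimizer to which every minimizing sequence converges.*

**Definition 2.** A subset $P$ of a complete metric space $X$ is *porous* if there are $\alpha,r_0>0$ such that for all $a\in P$ and $r\in(0,r_0]$, some $b\in X$ satisfies $\mathbb B(b,\alpha r)\subset\mathbb B(a,r)\setminus P$. A countable union of porous sets is *σ-porous*.

Every σ-porous set is of the first Baire category.

## 3 Critical operators and Levitin-Polyak well-posedness

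We use the notions of [8]. Let $M$ be a closed ball with center $p^*$ in a normed space of parameters. Let $\tilde f:M\times E_1\times E_1\to\mathbb R$ and $\tilde g:M\times E_2\times E_2\to\mathbb R$ reduce to $f$ and $g$ at $p^*$.

**Definition 3.** A sequence $\{x_n\}\subset E_1$ is a *generalized approximating sequence* for EP$(f,C)$ if there are $p_n\to p^*$ in $M$ and $0<\epsilon_n\to0$ such that

$$
d(x_n,C)\le\epsilon_n,\qquad \tilde f(p_n,x_n,x)\ge-\epsilon_n\quad\forall x\in C.
$$

A sequence $\{(x_n,y_n)\}$ is a *generalized approximating sequence* for SEP$(A)$ if $\{x_n\}$ and $\{y_n\}$ are such sequences for EP$(f,C)$ and EP$(g,Q)$, with the same $p_n$ and $\epsilon_n$, and $\|y_n-Ax_n\|\le\epsilon_n$.

**Definition 4.** SEP$(A)$ is *LP well-posed by perturbations* if it has exactly one solution and all generalized approximating sequences converge to it. It is so *in the generalized sense* if it is solvable and each such sequence has a subsequence converging to a solution.

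From now on we omit the words "by perturbations". Let $K$ and $L$ be the solution sets of EP$(f,C)$ and EP$(g,Q)$. Our standing assumption (H) has two parts.

- **(H1)** $K$ and $L$ are nonempty, closed and convex, $K$ is bounded, and $(0,0)\notin K\times L$.
- **(H2)** Every generalized approximating sequence for EP$(f,C)$ satisfies $d(x_n,K)\to0$. Every bounded generalized approximating sequence for EP$(g,Q)$ satisfies $d(y_n,L)\to0$.

The last part of (H1) excludes the case where $(0,0)$ solves SEP$(A)$ for every $A$. Condition (H2) concerns each component separately and requires neither uniqueness nor compactness. It holds trivially if $\tilde f=\tilde g=0$, when $K=C$ and $L=Q$. It also holds for the whole class of problems in the uniqueness theorem of [8, Section 5], as the following adaptation of the argument given there shows.

**Lemma 3.** *Let $E_1$ and $E_2$ be finite-dimensional. Suppose that $f$ is hemicontinuous, $f(x,x)\ge0$ on $C$, each $\tilde f(p,\cdot,\cdot)$ is monotone on $E_1$, each $\tilde f(p,x,\cdot)$ is convex and each $\tilde f(\cdot,x,\cdot)$ is continuous. Suppose the same of $\tilde g$. Then $K$ and $L$ are closed and convex. If they are nonempty and $K$ is bounded, then (H2) holds.*

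*Proof.* By Minty's lemma (see [2] or [8, Section 2]),

$$K=\{z\in C:f(x,z)\le0\ \ \forall x\in C\},$$

and this set is closed and convex. Let $\{x_n\}$ be a generalized approximating sequence for EP$(f,C)$, and assume only that $K$ or $\{x_n\}$ is bounded.

Suppose that $d(x_n,K)\ge\tau>0$ along a subsequence. Fix $\bar x\in K$ and choose $z_n\in[\bar x,x_n]$ with $d(z_n,K)=\tau$. These points are bounded and $d(z_n,C)\le\epsilon_n$, so we may assume that $z_n\to z\in C$. For $x\in C$, convexity and monotonicity give

$$\tilde f(p_n,x,z_n)\le\max\{\tilde f(p_n,x,\bar x),\epsilon_n\}.$$

Hence $f(x,z)\le0$. Thus $z\in K$, although $d(z,K)=\tau$. The same argument applies to $L$. ∎

Assume (H) from now on, and fix $R\ge1$ with $K\subset\mathbb B(0,R)$. For $A\in\mathcal A$ and $\delta\ge0$, put

$$
\varphi_A(x)=d(Ax,L),\qquad\rho(A)=\inf_K\varphi_A,\qquad K_A(\delta)=\{x\in K:\varphi_A(x)\le\delta\},
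$$

and write $K_A=K_A(0)$. The solutions of SEP$(A)$ are the pairs $(x,Ax)$ with $x\in K_A$. The function $\varphi_A$ is continuous and convex, and

$$
|\varphi_A(x)-\varphi_B(x)|\le R\|A-B\|\qquad\forall x\in K.\tag{3.1}
$$

**Definition 5.** Let $\mathcal S=\{A\in\mathcal A:K_A\ne\emptyset\}$. The elements of $\Sigma=\partial\mathcal S$ are called *critical operators*. The set of all $A$ for which SEP$(A)$ is LP well-posed is denoted by $\mathcal W$.

The set $\Sigma$ is a complete metric space, and $\rho=0$ on $\Sigma$ by (3.1). Every segment joining a point of $\mathcal S$ to a point outside $\mathcal S$ meets $\Sigma$.

**Lemma 4.** *SEP$(A)$ is LP well-posed in the generalized sense if and only if $\rho(A)=0$ and every sequence $\{z_n\}\subset K$ with $\varphi_A(z_n)\to0$ has a convergent subsequence. It is LP well-posed if and only if, in addition, $K_A$ is a singleton.*

*Proof.* Given such a sequence $\{z_n\}$, choose $w_n\in L$ with $\|w_n-Az_n\|\to0$. Then $\{(z_n,w_n)\}$ is a generalized approximating sequence with $p_n=p^*$. This proves necessity.

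Conversely, the two conditions imply $K_A\neq\emptyset$. Let $\{(x_n,y_n)\}$ be a generalized approximating sequence. By (H2), there are $z_n\in K$ with $\|x_n-z_n\|\to0$. Then $\|y_n-Az_n\|\to0$, so $\{y_n\}$ is bounded, and (H2) yields $\varphi_A(z_n)\to0$. Along a subsequence, $z_n\to x\in K_A$ and $(x_n,y_n)\to(x,Ax)$. Applying this to every subsequence gives the last assertion. ∎

**Lemma 5.** *Let $\rho(A)=0$. For every sufficiently small $\gamma\in(0,1]$ there is $\ell\in E_1^*$ such that*

$$
\|\ell\|=1,\qquad\ell(x)\ge\gamma\quad\forall x\in K_A(\gamma).\tag{3.2}
$$

*If (3.2) holds, $0<\delta\le\gamma$ and $z\in K_A(\delta)$, then $(A+P)z\in L$ for some $P\in\mathcal A$ with $\|P\|\le2\delta/\gamma$. In particular, $A\in\overline{\mathcal S}$.*

*Proof.* By (H1), the closed convex set $K_A(\delta)$ misses the origin for small $\delta>0$. Separation gives (3.2). For the second assertion, choose $y\in L$ with $\|y-Az\|\le2\delta$ and put $P=\ell\otimes(y-Az)/\ell(z)$. ∎

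**Lemma 6.** *Let $\rho(A)=0$. The following are equivalent.*

(a) *$A\in\Sigma$.*

(b) *$0\notin\operatorname{int}(AK-L)$.*

(c) *For every $\eta>0$ there is $y^*\in E_2^*$ with $\|y^*\|=1$ and $y^*(Ax-y)\ge-\eta$ for all $x\in K$, $y\in L$.*

(d) *$A$ is a limit of operators $B$ with $\rho(B)>0$.*

*Proof.* We first show that (b) and (c) are equivalent for every operator, by the usual open mapping argument (compare [21]). Put $D=AK-L$. By separation, (c) means that $0\notin\operatorname{int}\overline D$. It therefore suffices to show that $\mathbb B(0,r)\subset\overline D$ implies $\mathbb B(0,r/2)\subset D$.

Let $\|v_0\|\le r/2$. Choose inductively $d_k=Ax_k-y_k$, with $x_k\in K$ and $y_k\in L$, such that $v_k=2v_{k-1}-d_k$ has norm at most $r/2$. The sequences $\{d_k\}$ and $\{x_k\}$ are bounded, hence so is $\{y_k\}$. Thus

$$v_0=A\sum_{k\ge1}2^{-k}x_k-\sum_{k\ge1}2^{-k}y_k\in D.$$

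(a)⇒(c). Choose $B\notin\mathcal S$ with $R\|A-B\|\le\eta/2$. Since $B$ satisfies (b), it satisfies (c) with $\eta/2$. The same functional works for $A$ with $\eta$.

(c)⇒(d). Take $\gamma,\ell$ as in (3.2) and $0<t\le\gamma/(2R)$. Apply (c) with $\eta=t\gamma/4$, choose a unit vector $u$ with $y^*(u)\ge1/2$, and put $B=A+t\ell\otimes u$. For $x\in K_A(\gamma)$ we have

$$\varphi_B(x)\ge\inf_{y\in L}y^*(Bx-y)\ge t\gamma/4.$$

On the rest of $K$ we have $\varphi_B\ge\gamma/2$ by (3.1). Hence $\rho(B)>0$.

(d)⇒(a). These operators $B$ lie outside $\mathcal S$, while $A\in\overline{\mathcal S}$ by Lemma 5. ∎

Put $U=\operatorname{span}(K-K)$ and $V=\operatorname{span}(L-L)$.

**Definition 6.** An operator $A$ is *of linear type* if

1. the map $T(u,v)=Au-v$ is an isomorphism of the normed space $U\times V$ onto $E_2$, and
2. SEP$(A)$ has a solution which is interior to $K\times L$ relative to its affine hull.

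Near its solution, such a problem is just a nonsingular linear equation. These turn out to be the only well-posed problems outside $\Sigma$.

**Theorem 7.** *For $A\notin\Sigma$, the following are equivalent: SEP$(A)$ is LP well-posed; SEP$(A)$ has exactly one solution; $A$ is of linear type.*

*Proof.* The first property implies the second by definition. Let $(\bar x,\bar y)$ be the only solution and put $D=K\times L-(\bar x,\bar y)$. This convex set spans $U\times V$, and $D\cap\ker T=\{0\}$. By Lemma 6, $T(D)=AK-L$ contains a ball $\mathbb B(0,r)$.

Given $d\in D$, choose $t>0$ and $d'\in D$ with $Td'=-tTd$. Then $(td+d')/(1+t)\in D\cap\ker T$, so $-td=d'\in D$. Hence the convex cone $\bigcup_{s>0}sD$ is symmetric and equals $U\times V$. It follows that $T$ is a bijection of $U\times V$ onto $E_2$ and that $T^{-1}\mathbb B(0,r)\subset D$.

The set $T^{-1}\mathbb B(0,r)$ is bounded, because its elements satisfy $u\in K-\bar x$ and $\|v-Au\|\le r$. So $T$ is an isomorphism and $D$ is a neighborhood of the origin in $U\times V$. Thus $A$ is of linear type.

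Finally, let $A$ be of linear type, with solution $(\bar x,\bar y)$. If $z_n\in K$, $w_n\in L$ and $Az_n-w_n\to0$, then

$$(z_n,w_n)-(\bar x,\bar y)=T^{-1}(Az_n-w_n)\to0.$$

By Lemma 4, $A\in\mathcal W$. ∎

**Remark 1.** There are no operators of linear type if $K$ has more than one point and $\operatorname{int}L\neq\emptyset$. There are also none if the spaces are finite-dimensional and $\dim K+\dim L\ne\dim E_2$. In these cases every LP well-posed problem becomes unsolvable under suitable arbitrarily small changes of $A$.

## 4 Generic well-posedness

In this section we prove a generic converse to Theorem 7. For $A\in\Sigma$, define

$$
\theta(A)=\lim_{\delta\to0^+}\operatorname{diam}\{\hat x:x\in K_A(\delta)\},\qquad\mathcal G=\{A\in\Sigma:\theta(A)=0\}.
$$

The limit exists by Lemma 5 and monotonicity in $\delta$. We measure directions because a change of the operator cannot always distinguish between proportional solutions (see Example 2). The following condition removes this ambiguity.

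- **(R)** Either $K$ contains no segment $[x,tx]$ with $x\neq0$ and $t>1$, or $\partial L$ contains no set $[y,ty]$ with $y\in E_2$ and $t>1$.

Condition (R) holds if $K$ lies in a hyperplane missing the origin, if $0\in\operatorname{int}L$, if $L$ is a nonzero point, or if $L$ is a strictly convex body with $0\notin\partial L$.

**Lemma 8.** *The function $\theta$ is upper semicontinuous, so $\mathcal G$ is a $G_\delta$ subset of $\Sigma$. A critical operator $A$ belongs to $\mathcal G$ if and only if SEP$(A)$ is LP well-posed in the generalized sense and any two of its solutions are positive multiples of each other. Under (R), $\mathcal G=\mathcal W\cap\Sigma$.*

*Proof.* If $R\|A-B\|\le\delta$, then $K_B(\delta)\subset K_A(2\delta)$. This gives upper semicontinuity.

Let $z_n\in K$ and $\varphi_A(z_n)\to0$. If $\theta(A)=0$, then $\{\hat z_n\}$ is a Cauchy sequence. Since $\|z_n\|\le R$, the sequence $\{z_n\}$ has a convergent subsequence, and Lemma 4 applies. Moreover, all points of $K_A$ have the same direction. Conversely, the two stated properties force $\hat z_n$ to converge to the common direction of the points of $K_A$, for every such sequence. Hence $\theta(A)=0$.

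It remains to prove uniqueness under (R). If $A\in\mathcal G$ and $K_A$ is not a singleton, then $K_A$ contains a segment $[x,tx]$ with $x\ne0$ and $t>1$. By Lemma 6(b), $AK$ misses $\operatorname{int}L$, so $[Ax,tAx]\subset\partial L$. Both alternatives in (R) then fail. ∎

**Theorem 9.** *For any Banach spaces $E_1$ and $E_2$, the following are equivalent.*

(a) *$E_1$ has the RNP.*

(b) *For all data satisfying (H), $\mathcal G$ is a dense $G_\delta$ subset of $\Sigma$.*

(c) *For all data satisfying (H), with $\tilde f=\tilde g=0$ and $\Sigma\ne\emptyset$, at least one $A\in\mathcal A$ makes SEP$(A)$ LP well-posed in the generalized sense.*

*Proof.* (a)⇒(b). Fix $A\in\Sigma$ and $\epsilon>0$. Take $\gamma,\ell$ as in (3.2), and let $0<r\le\gamma/(2R)$. By Lemma 8 and Baire's theorem, it suffices to find $B\in\Sigma$ with $\|B-A\|\le r$ and $\theta(B)\le4\epsilon$. We first move to an unsolvable problem and then return to $\Sigma$ along a suitable rank-one direction.

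Put $F=K_A(\gamma)$. Then $\gamma\le\ell\le R$ on $F$, and by (3.1),

$$
K_B(\gamma/2)\subset F\qquad\text{whenever }\|B-A\|\le r.\tag{4.1}
$$

Let $s=r\gamma/(4R)$. By Lemma 6(d), there is $A'$ with $\|A'-A\|\le s$ and $\rho(A')>0$. Define $\pi(x)=x/\ell(x)$ for $x\in F$, let $Z=\pi(F)$, and put

$$
\psi(z)=\min\{\varphi_{A'}(tz)/t:\ t\in[\gamma,R],\ tz\in F\},\qquad z\in Z.
$$

The set $Z$ is convex, being the intersection of the cone generated by $F$ with the hyperplane $\{\ell=1\}$. Its points satisfy $1\le\|z\|\le R/\gamma$. Since $[\gamma,R]$ is compact and $F$ is closed, the set $Z$ is closed, the minimum is attained, and $\psi$ is lower semicontinuous. As $\inf_F\varphi_{A'}\le Rs$, the number $c_0=\inf_Z\psi$ satisfies

$$0<\rho(A')/R\le c_0\le Rs/\gamma.$$

By Lemma 2, there is $x^*$ with $\|x^*\|\le c_0\gamma/(4R)$ such that $\psi-x^*$ has a strong minimum at some $z_0\in Z$. Since $|x^*|\le c_0/4$ on $Z$, the minimal value $c$ lies in $[3c_0/4,5c_0/4]$. Hence the functional $\lambda=c\ell+x^*$ is positive on $Z$, and therefore on $F$, and $\|\lambda\|\le3c_0/2$.

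For $x\in F$ we have

$$
\varphi_{A'}(x)-\lambda(x)\ge\ell(x)\big[\psi(\pi(x))-x^*(\pi(x))-c\big].
$$

Because the minimum is strong, there is $\omega>0$ such that

$$
\varphi_{A'}(x)\ge\lambda(x)+\omega\qquad\text{if }x\in F\text{ and }\|\pi(x)-z_0\|\ge\epsilon.\tag{4.2}
$$

If $t_0$ attains the minimum defining $\psi(z_0)$, then $x_0=t_0z_0\in F$ satisfies $\varphi_{A'}(x_0)=\lambda(x_0)>0$.

Choose $\eta\in(0,1]$ with $\eta R\|\lambda\|\le\omega/2$, and then $y_0\in L$ with $\|y_0-A'x_0\|\le(1+\eta)\lambda(x_0)$. Put

$$
u=\frac{y_0-A'x_0}{\lambda(x_0)},\qquad B_t=A'+t\,\lambda\otimes u\quad(0\le t\le1).
$$

Then $\|u\|\le1+\eta$ and $\|B_t-A\|\le s+3c_0\le r$. We have $B_0\notin\mathcal S$, whereas $B_1\in\mathcal S$ because $B_1x_0=y_0$. So $B=B_t$ is critical for some $t\in[0,1]$. For $x$ as in (4.2),

$$\varphi_B(x)\ge\varphi_{A'}(x)-(1+\eta)\lambda(x)\ge\omega/2.$$

Let $0<\delta<\min\{\gamma,\omega\}/2$. By this estimate and (4.1), every $x\in K_B(\delta)$ satisfies $\|\pi(x)-z_0\|<\epsilon$. By (2.1), $\|\hat x-\hat z_0\|\le2\epsilon$. Hence $\theta(B)\le4\epsilon$.

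(b)⇒(c). This follows from Lemma 8.

(c)⇒(a). Let $C\subset E_1$ be nonempty, bounded, closed and convex. We show that $C$ is dentable. After a translation, we may assume that $0\notin C$. Fix a unit functional $y^*\in E_2^*$, and let $Q=\{y:y^*(y)\le1\}$ and $\tilde f=\tilde g=0$. Then (H) holds and $0\in\mathcal S$. If $\lambda\ge2$ on $C$ and $y^*(u)=1$, then $\lambda\otimes u\notin\mathcal S$. Hence $\Sigma\ne\emptyset$.

Take $A$ as in (c) and put $x^*=y^*\circ A$, so that $\varphi_A=\max\{x^*-1,0\}$. By Lemma 4, $\inf_Cx^*\le1$, and every minimizing sequence for $x^*$ on $C$ has a convergent subsequence. In particular, the set $F$ of minimizers is nonempty, compact and convex.

Given $\epsilon>0$, Lemma 1 provides $z^*$ whose set $F_0$ of minimizers on $F$ has diameter less than $\epsilon$. Let $C_n$ be the slice of $C$ determined by $x^*+z^*/n$ and $\alpha=1/n^2$. If $x_n\in C_n$ and $w\in F_0$, then

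$$
0\le x^*(x_n)-x^*(w)<\frac{z^*(w)-z^*(x_n)}{n}+\frac1{n^2}.
$$

Thus $\{x_n\}$ is minimizing for $x^*$, and $z^*(x_n)<z^*(w)+1/n$. So $\{x_n\}$ is relatively compact and its cluster points lie in $F_0$. Consequently, $\limsup_n\operatorname{diam}C_n\le\operatorname{diam}F_0<\epsilon$. ∎

**Remark 2.** Following a variational principle by a rank-one perturbation is a device from the theory of norm attaining operators [3, 22]. The passage to the section $Z$ and the return from $A'$ to $\Sigma$ are what keep the perturbed problem critical.

The next theorem strengthens the conclusion when $K$ is weakly compact, and in particular whenever $E_1$ is reflexive. The first step of its proof is a fragmentation argument of the kind used by Jayne and Rogers [14]. The second is inspired by [18].

**Theorem 10.** *Let $E_1$ and $E_2$ be arbitrary Banach spaces. If (H) holds and $K$ is weakly compact, then $\Sigma\setminus\mathcal G$ is σ-porous in $\Sigma$.*

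*Proof.* Each $\varphi_A$ is weakly lower semicontinuous, so $\Sigma\subset\mathcal S$. For $\gamma\in(0,1]$, let $\mathcal N_\gamma$ be the set of all $A\in\Sigma$ such that $\theta(A)>4\gamma$ and (3.2) holds for some $\ell$. By Lemma 5, $\Sigma\setminus\mathcal G=\bigcup_k\mathcal N_{1/k}$. Fix $\gamma$.

*Step 1.* We construct points $x(A)\in K_A$ and a covering $\mathcal S=\bigcup_{j\ge1}\mathcal S_j$ such that

$$
\|x(A)-x(B)\|\le\gamma^2/2\qquad\text{if }A,B\in\mathcal S_j\text{ and }\|A-B\|\le1/j.\tag{4.3}
$$

Let $D_0=K$. If $D_\xi\ne\emptyset$, use Lemma 1 to obtain $D_{\xi+1}$ by removing from $D_\xi$ a slice of diameter at most $\gamma^2/2$. At limit ordinals take intersections. These sets are weakly compact and convex, and they are eventually empty.

For $A\in\mathcal S$, consider the first ordinal $\xi$ with $D_\xi\cap K_A=\emptyset$. By weak compactness it is a successor, say $\xi(A)+1$. Choose $x(A)\in K_A\cap D_{\xi(A)}$. The infimum of $\varphi_A$ over $D_{\xi(A)+1}$ is positive, where $\inf\emptyset=\infty$. Let $\mathcal S_j$ consist of those $A$ for which it exceeds $R/j$.

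If $A,B\in\mathcal S_j$ and $\|A-B\|\le1/j$, then $\varphi_B>0$ on $D_{\xi(A)+1}$ by (3.1). Thus $\xi(B)\le\xi(A)$, and equality follows by symmetry. The points $x(A)$ and $x(B)$ therefore lie in the same removed slice, which proves (4.3).

*Step 2.* We show that $\mathcal N_\gamma\cap\mathcal S_j$ is porous in $\Sigma$. Let $A$ belong to this set, let $\ell$ satisfy (3.2), and put $x=x(A)$. Let

$$c=\frac{\gamma^2}{20R},\qquad0<r\le\min\Big\{\frac1{2j},\frac{\gamma}{2R}\Big\}.$$

Since $\theta(A)>4\gamma$, there is $z\in K_A(cr\gamma/2)$ with $\|\hat z-\hat x\|>2\gamma$. Lemma 5 gives $P$ with $\|P\|\le cr$ and $(A+P)z\in L$.

As $\|x\|\ge\gamma$, inequality (2.1) shows that the distance from $x$ to the ray $\{tz:t\ge0\}$ is at least $\gamma^2$. By separation, there is a unit functional $\lambda$ with

$$\lambda(z)\le0,\qquad\lambda(x)\ge\gamma^2.$$

Take $y^*$ from Lemma 6(c) with $\eta=crR$, and a unit vector $u$ with $y^*(u)\ge1/2$. For $s\in[0,1]$, put

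$$\mu_s=(1-s)\lambda+s\ell,\qquad B_s=A+P+r\,\mu_s\otimes u.$$

Note that $\mathbb B(B_s,cr)\subset\mathbb B(A,2r)$. We claim that

$$
\ell(w)\ge\gamma\quad\text{and}\quad\mu_s(w)<\gamma^2/2\qquad\text{if }\|B-B_s\|\le cr\text{ and }w\in K_B.\tag{4.4}
$$

Indeed, $w\in K_A(2Rr)\subset K_A(\gamma)$, which gives the first inequality. Since $Bw\in L$, the choice of $y^*$ yields

$$crR\ge y^*(Bw-Aw)\ge r\mu_s(w)y^*(u)-2crR.$$

Hence $\mu_s(w)\le6cR<\gamma^2/2$, as claimed.

For $s=1$ the two inequalities in (4.4) are incompatible, so $B_1\notin\mathcal S$. On the other hand, $\mu_0(z)\le0<\mu_1(z)$. Hence $\mu_{s_0}(z)=0$ for some $s_0$, and then $B_{s_0}z=(A+P)z\in L$. It follows that $B_s\in\Sigma$ for some $s\in[s_0,1]$.

Suppose that $B\in\mathcal S_j\cap\mathbb B(B_s,cr)$, and put $w=x(B)$. By (4.3), $\lambda(w)\ge\gamma^2/2$. Together with $\ell(w)\ge\gamma$, this gives $\mu_s(w)\ge\gamma^2/2$, contrary to (4.4). Therefore

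$$\mathbb B(B_s,cr)\subset\mathbb B(A,2r)\setminus\mathcal S_j,$$

which proves porosity with $\alpha=c/2$. ∎

We can now answer the question of Section 1.

**Theorem 11.** *Assume (H) and (R), and suppose that $E_1$ has the RNP or that $K$ is weakly compact. Then $\mathcal W$ is the union of the set of operators of linear type and a dense $G_\delta$ subset of $\Sigma$. If there are no operators of linear type, then*

$$\overline{\mathcal W}=\Sigma.$$

*Proof.* By Theorem 7 and Lemma 8, $\mathcal W$ consists of the operators of linear type and the $G_\delta$ set $\mathcal G$. The latter is dense in $\Sigma$ by Theorem 9, or by Theorem 10 and Baire's theorem. ∎

**Remark 3.** In the last case $d(A,\Sigma)=d(A,\mathcal W)$ for every $A$: the distance to ill-posedness in Renegar's sense equals the distance to well-posedness in the sense of Levitin and Polyak. This fails in every space $E_1$ without the RNP. Indeed, for a nondentable $C$, the data in the proof of (c)⇒(a) satisfy (H) and (R) and have $\mathcal W=\emptyset\neq\Sigma$.

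The following example illustrates Theorem 11.

**Example 1.** Let $E_1=\ell_1$, $E_2=\ell_\infty$ and $\tilde f=\tilde g=0$. Let $C$ be the set of probability vectors and $Q$ the cone of nonpositive sequences. The operators are the bounded infinite matrices, which we view as zero-sum games with upper value

$$v(A)=\inf_{x\in C}\sup_j(Ax)_j.$$

The function $v$ is continuous, and adding a constant to all entries adds the same constant to $v$. Hence $\Sigma=\{A:v(A)=0\}$. A critical problem need not be solvable, as $(Ax)_j=\sum_ix_i/i$ shows. Nevertheless, by Theorem 11, in a generic game of upper value zero the minimizing player has exactly one optimal strategy, and all asymptotically optimal strategies converge to it in norm.

The next two examples show the role of our assumptions.

**Example 2.** Let $E_1=E_2=\mathbb R^2$, $\tilde f=\tilde g=0$, $C=[1,2]\times[-1,0]$ and $Q=[1,2]\times[0,1]$. Let $A=(a_{ij})$ be close to the identity. If $a_{21}<0$, there is no solution. If $a_{21}\ge0$, then $[5/4,7/4]\times\{0\}\subset K_A$. Thus, near the identity, $\Sigma$ is the hyperplane $a_{21}=0$ and contains no uniquely solvable problem. So (R) cannot be omitted from Theorem 11.

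**Example 3.** Let $C=E_1=\ell_2$, $E_2=\mathbb R$, $Q=[1,\infty)$ and $\tilde g=0$. Let $\tilde f(p,x,z)=h(z)-h(x)$, where

$$h(x)=(x_1-1)^2+\sum_{i\ge2}x_i^2/i.$$

Then $K=\{e_1\}$ and $\Sigma=\{A:Ae_1=1\}$. For every $A\in\Sigma$, the sequence $\{(e_1+e_n,1)\}$ is a generalized approximating sequence with no convergent subsequence. Hence (H2) cannot be omitted.

Neither can the boundedness of $K$. If $K=E_1=E_2=\mathbb R^n$ and $L$ is a nonzero point, then $\Sigma$ consists of the singular matrices, and their solution sets are empty or unbounded.

## 5 Uniqueness of solutions in finite dimensions

Let $E_1=\mathbb R^n$ and $E_2=\mathbb R^m$, and give $\mathcal A$ the Frobenius norm. We continue to assume (H); see Lemma 3. For $A\in\mathcal A$, consider the cone of separating vectors

$$N_A=\{v\in\mathbb R^m:\langle v,Ax-y\rangle\ge0\ \ \forall x\in K,\ y\in L\}.$$

For integers $a,b\ge1$, let $\Sigma_{a,b}$ be the set of all $A$ such that $K_A$ contains $a$ linearly independent vectors and $N_A$ contains $b$ linearly independent vectors. Since $0\notin K_A$, compactness and Lemmas 4, 6 and 8 give

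$$
\Sigma=\Sigma_{1,1},\qquad\Sigma\setminus\mathcal G=\Sigma_{2,1}.\tag{5.1}
$$

A *Lipschitz graph of dimension $k$* is the graph of a Lipschitz map from a subset of a $k$-dimensional subspace $W\subset\mathcal A$ into $W^\perp$. Its $k$-dimensional Hausdorff measure $\mathcal H^k$ is σ-finite. The proof below adapts the decomposition method used by Zajíček [25] for monotone operators.

**Theorem 12.** *For $1\le a\le n$ and $1\le b\le m$, the set $\Sigma_{a,b}$ is covered by countably many Lipschitz graphs of dimension $mn-ab$. This dimension cannot be lowered for any $a$ and $b$.*

*Proof.* Let $\Omega$ be the set of tuples $(x_1,\dots,x_a,v_1,\dots,v_b)$ in which the $x_i\in\mathbb R^n$ are linearly independent, and so are the $v_j\in\mathbb R^m$. Fix such a tuple. The $ab$ functionals $H\mapsto\langle v_j,Hx_i\rangle$ on $\mathcal A$ are linearly independent. Their common kernel $W$ thus has dimension $mn-ab$, and for some $\kappa>0$,

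$$
d(H,W)\le\kappa\max_{i,j}|\langle v_j,Hx_i\rangle|\qquad\forall H\in\mathcal A.\tag{5.2}
$$

Choose an open neighborhood $O$ of the tuple so small that any two tuples $(x_i',v_j')$ and $(x_i'',v_j'')$ in $O$ satisfy

$$
|\langle v_j',Hx_i''\rangle-\langle v_j,Hx_i\rangle|\le\frac{\|H\|}{2\kappa}\qquad\text{for all }H,i,j.\tag{5.3}
$$

Countably many such neighborhoods cover $\Omega$. It is therefore enough to consider the set $\Gamma$ of those $A$ for which $O$ contains a tuple with all $x_i'\in K_A$ and all $v_j'\in N_A$.

Let $A',A''\in\Gamma$ have tuples $(x_i',v_j')$ and $(x_i'',v_j'')$, and put $H=A''-A'$. Test $v_j'\in N_{A'}$ on the pair $(x_i'',A''x_i'')\in K\times L$, and test $v_j''\in N_{A''}$ on $(x_i',A'x_i')$. This gives

$$\langle v_j',Hx_i''\rangle\le0\le\langle v_j'',Hx_i'\rangle.$$

By (5.3), $|\langle v_j,Hx_i\rangle|\le\|H\|/(2\kappa)$ for all $i,j$. By (5.2), $d(H,W)\le\|H\|/2$. Hence the component of $H$ in $W^\perp$ is no longer than its component in $W$. This means that $\Gamma$ is a Lipschitz graph over a subset of $W$.

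For sharpness, take $\tilde f=\tilde g=0$, $C=\operatorname{conv}\{e_1,\dots,e_a\}$ and $Q=\{y:y_1\le0,\dots,y_b\le0\}$. If the upper left $b\times a$ block of $A$ vanishes, then $e_1,\dots,e_a\in K_A$ and $e_1,\dots,e_b\in N_A$. So $\Sigma_{a,b}$ contains a subspace of dimension $mn-ab$. ∎

**Remark 4.** When $K$ is a nonzero point, Theorem 12 reduces to the bound of Anderson and Klee [1] for the singular points of $L$. In general it shows that the degeneracies of the solution set and of the separating cone multiply.

**Theorem 13.** *Assume (H) and (R), and let $n\ge2$. Suppose that $\Sigma$ and $\operatorname{int}\mathcal S$ are nonempty. Then $\Sigma$ has positive and σ-finite $\mathcal H^{mn-1}$ measure, while $\Sigma\setminus\mathcal W$ has σ-finite $\mathcal H^{mn-2}$ measure. In particular, SEP$(A)$ is LP well-posed for $\mathcal H^{mn-1}$-almost every critical operator $A$.*

*Proof.* Both σ-finiteness assertions follow from Theorem 12, (5.1) and Lemma 8. By Lemma 6(d), the open set $\{\rho>0\}$ is nonempty. Choose two balls of equal radius, one in this set and one in $\mathcal S$. The segments joining corresponding points of these balls are parallel, and each meets $\Sigma$. The orthogonal projection of $\Sigma$ along their direction therefore contains a ball of dimension $mn-1$. Hence $\mathcal H^{mn-1}(\Sigma)>0$. ∎

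## 6 Conclusion

We have studied the LP well-posedness of a split equilibrium problem as a property of its linking operator. Under (H), and apart from problems of linear type, well-posedness occurs only on the boundary of solvability. On that boundary, generalized well-posedness with uniqueness up to a positive factor is generic for all admissible data exactly when the first space has the RNP. The exceptional set is σ-porous if the first solution set is weakly compact. In finite dimensions its strata $\Sigma_{a,b}$ have codimension at least $ab$, and this bound is attained.

Condition (R) is sufficient for generic uniqueness, and Example 2 shows that some condition is required. It would be interesting to find a geometric condition on the pair $(K,L)$ which is both necessary and sufficient.
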